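# A local equation gives the exact large-$K$ phase diagram of Focused Metropolis Search in random K-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** What is known about the phase diagram of Focused Metropolis Search (FMS) in random K-SAT comes mostly from simulations and approximate master equations. We determine this diagram rigorously in the limit of large $K$. Consider $N$ variables at clause density $\alpha=c\,2^K/K$, fix the noise $\eta\in(0,1]$, and let $c(\eta)$ be the positive root of $(1-c\eta)e^{c\eta}=1-\eta$. For fixed $c$ and all large $K$, with high probability FMS finds a solution within $N$ steps if $c<c(\eta)$, and needs more than $\exp(N/(2K^2))$ steps if $c>c(\eta)$. The boundary is the point where a local equation for the energy ceases to reach zero. We prove that this equation becomes exact as $K\to\infty$, on the time scale $N/K$ and while its solution is positive. These results extend to every monotone acceptance rule that decays at most exponentially, including ASAT. Finally, for large $K$ and $\eta=1/\ln^2K$, FMS succeeds within $N$ steps up to $\alpha=(2^K/K)(\ln K-50\ln\ln K)$, which is the clustering threshold to leading order.

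---

Focused algorithms look for a satisfying assignment by changing only variables that belong to violated clauses. In random 3-SAT, simulations show that two of them, FMS [1] and ASAT [2], work in linear time up to $\alpha\approx4.2$. This is well past the clustering transition $\alpha_d\approx3.86$ [3]. Their dynamics violates detailed balance, so equilibrium theory does not locate their thresholds.

Machado, González-García and Mulet [4], continuing Ref. [5], closed the master equation using only local correlations. Their Conditional Dynamic Approximation (CDA) reproduces the shape of the phase diagram of FMS, including the large gain obtained by lowering the noise. Their work leaves three questions. Is there a regime in which a local equation is exact? What is the threshold as a function of the noise? Does tuning the noise provably carry FMS to the clustering scale?

As far as we know, rigorous bounds in this family concern only random WalkSAT [6], which accepts every proposal. Its threshold was predicted to be asymptotic to $2^K/K$ [7, 8]. For large $K$, Coja-Oghlan and Frieze proved success below $2^K/(25K)$ [9]. Coja-Oghlan, Haqshenas and Hetterich proved failure above a constant times $2^K\ln^2K/K$ [10].

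The clustering scale $\alpha_d\sim2^K\ln K/K$ is known to be reached by other methods. The three-phase algorithm Fix attains it to leading order [11]. Glauber dynamics with clauses inserted one at a time attains the reconstruction threshold $(2^K/K)(\ln K+\ln\ln K+O(1))$ in time $O(N^{12})$ [12]. Low-degree algorithms fail a constant factor above this scale [13].

Here we answer the three questions for large $K$. The main text states the equation and the theorems, and the appendixes contain the proofs.

## 1. The local equation

A formula has $N$ variables and a Poisson number $M$ of independent clauses, with mean $\alpha N$. Each clause has $K$ distinct uniformly chosen variables and uniform signs. We write
$$\alpha=c\,2^K/K,\qquad \ell=\ln K,\qquad \pi_c(j)=e^{-c}c^j/j!.$$
"With high probability" refers to $N\to\infty$ at fixed $K$, over both the formula and the algorithm.

The energy $E$ of an assignment is its number of violated clauses. A clause is *critical for* $x$ if its only true literal is on $x$. Let $a_x$ count the violated clauses containing $x$, and let $b_x$ count the clauses critical for $x$. Flipping $x$ changes the energy by $b_x-a_x$.

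A *rule* is a nonincreasing function $\varphi:\mathbb Z\to(0,1]$ with $\varphi(j)=1$ for $j\le0$. The associated algorithm starts from a uniform assignment. At each *step* it chooses a violated clause uniformly, proposes a uniform variable $x$ of that clause, and flips $x$ with probability $\varphi(b_x-a_x)$. Rejected proposals count as steps. We write $E_t$ for the energy after $t$ steps and $T$ for the number of steps needed to reach a solution.

Suppose, in the spirit of the CDA, that the clauses around a variable are independent. Suppose also that $b_x$ keeps its initial law $\pi_c$. With $u=KE/N$ and time $s=Kt/N$, this gives
$$\frac{du}{ds}=f(u):=\mathbb E\big[(b-a)\varphi(b-a)\big],\qquad u(0)=c, \tag{1}$$
where $b\sim\pi_c$ and $a-1\sim\pi_u$ are independent. At zero energy,
$$f(0)=e^{-c}\big(G(c)-1\big),\qquad G(c)=\sum_{j\ge1}j\,\varphi(j)\frac{c^{j+1}}{(j+1)!}. \tag{2}$$
The function $G$ increases from $0$ to $\infty$. Let $c_\varphi$ be the root of $G(c)=1$.

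**Lemma 1.** *For $a\ge1$, the law of $b$ proportional to $\pi_c(b)\varphi(b-a)$ is stochastically dominated by $\pi_c$. If $G(c)<1$, its mean $\mu_a$ satisfies*
$$\mu_a-a\le-\frac{1-G(c)}{2+c}.$$

*Proof.* Domination holds because $\varphi$ is nonincreasing. The difference $j=b-a$ has weights proportional to $\varphi(j)c^j/(j+a)!$. The ratio of the weights for $a$ and for $a+1$ is $j+a+1$, which increases with $j$. Hence $\mu_a-a$ is nonincreasing in $a$. Finally, $\mu_1-1=(G(c)-1)/Z$, where $Z=\sum_b\varphi(b-1)c^b/b!\le1+c+G(c)$. ∎

Thus the solution of Eq. (1) reaches zero in finite time if $c<c_\varphi$. If $c>c_\varphi$, then $f(0)>0$ and the solution stays away from zero.

## 2. Two algorithms

**FMS** uses $\varphi(j)=\min\{1,\eta^j\}$. Summing the series gives $G(c)=[1-(1-c\eta)e^{c\eta}]/\eta$. Therefore $c_\varphi$ is the positive root $c(\eta)$ of
$$(1-c\eta)\,e^{c\eta}=1-\eta. \tag{3}$$
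We have $c(1)=1$, which is the prediction of Refs. [7, 8] for WalkSAT. Also $c(1/2)\approx1.54$, and $c(\eta)\sim\sqrt{2/\eta}$ as $\eta\to0$.

**ASAT** accepts every uphill move with the same probability $p$. Its value $c_\varphi$ is the root of
$$1+(c-1)e^c=1/p.$$

## 3. Results

The first theorem shows that $c_\varphi$ is the algorithmic threshold at large $K$.

**Theorem 1 (phase diagram).** *Fix a rule such that $\varphi(j)\ge\eta^j$ for some $\eta>0$ and all $j\ge1$, and fix $c>0$. For every $K\ge K_0(\varphi,c)$, with high probability:*

*(a) $T\le N$ if $c<c_\varphi$;*

*(b) $T>\exp(N/(2K^2))$ if $c>c_\varphi$.*

Part (a) is a special case of a uniform statement, in which both the rule and $c$ may depend on $K$.

**Theorem 2 (linear time).** *Let $\varepsilon>0$ and $K\ge K_0(\varepsilon)$. Suppose that the rule satisfies $\varphi(j)\ge K^{-j}$ for all $j\ge1$, and that*
$$G(c)\le1-\varepsilon,\qquad 0<c\le\ln K-50\ln\ln K.$$
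*Then $T\le N$ with probability $1-O(N^{-4/5})$.*

**Corollary (the clustering scale).** *Let $K$ be large and $\alpha\le(2^K/K)(\ln K-50\ln\ln K)$. With high probability, FMS with $1/K\le\eta\le1/\ln^2K$ finds a solution within $N$ steps. The same holds for ASAT with $p=1/K$.*

*Proof.* For FMS, $G(c)\le\frac12\eta c^2e^{\eta c}\le3/4$. For ASAT, $G(c)\le pce^c\le\ell^{-49}$. ∎

The failure probabilities in Theorems 1 and 2 are $o(N^{-1/2})$. Both theorems therefore also hold for formulas with exactly $\lfloor\alpha N\rfloor$ clauses.

The local equation also gives the relaxation of the energy.

**Theorem 3 (exactness).** *Fix a rule $\varphi$ and $c>0$. Suppose that the solution $u$ of Eq. (1) is positive on $[0,S]$. Then for every $\varepsilon>0$,*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\sup_{s\le S}\Big|\frac KN E_{\lfloor sN/K\rfloor}-u(s)\Big|>\varepsilon\Big)=0 .$$

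Theorem 2 has two difficulties. First, near the clustering scale almost all proposals are rejected, and each rejection carries information about the formula. We leave these rejections unobserved and show that they barely change the law of $b_x$ (Appendix A). Second, a negative average drift does not remove the last violated clauses, since low noise creates deep traps. We show that the rarity of traps outweighs their escape times (Appendixes B and C).

For Theorem 1(b), the difficulty is that a long run inspects the whole formula. We take a union bound over all $2^N$ states, and pay for it by running $K^2$ copies of the algorithm from each state. The copies separate and then see almost independent disorder (Appendix D). Theorem 3 is proved in Appendix E.

Several ingredients come from earlier work. Revealing clauses regardless of their literals on exceptional variables, and repairing exceptional clauses through a matching, follow Ref. [9]. The role of $Ke^{-c}$, the number of freely flippable variables in a clause, and the use of moments of logarithmic order appear in Ref. [11]. Counting connected sets of bad clauses goes back to Beck [14]. Repulsion by expansion, and the use of many distant assignments to beat a union bound, appear in Ref. [10]. Appendix E uses the differential equation method [15].

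## 4. Discussion

At large $K$, one series determines the threshold of every rule covered by Theorem 1. Its meaning is simple. At low energy, the only moves that help are those that break no clause, and $G(c)$ is the damage caused by uphill moves per helpful move. This supports the thesis of Ref. [4] that local statistics suffice to describe focused search. It also shows the size of the gain from tuning: FMS improves on WalkSAT by a factor of at least $(1-o(1))\ln K$.

The results have limits. They need very large $K$ and say nothing about $K=3$. They concern Eq. (1), and not the full system of CDA equations. The density in the Corollary agrees with that of Ref. [12] only to leading order. Finally, the exponential lower bound is proved for fixed $c$. We expect that Eq. (3) still gives the threshold when $\eta\to0$ with $c(\eta)\le(1-\varepsilon)\ln K$, but in that range we prove only the linear-time side.

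## Appendix A. Revealing the formula along a run

In all the appendixes, inequalities are meant for $K$ large and then $N$ large. A *slot* is one of the $2^K\binom NK$ possible clauses. The multiplicities of the slots are independent Poisson variables with mean $\lambda=c/\binom{N-1}{K-1}$. Under any assignment, exactly $\binom{N-1}{K-1}$ slots are critical for a given variable.

In Appendixes A–C we assume the hypotheses of Theorem 2 and set
$$L=\lceil\ell^{10}\rceil,\qquad \tau=L^{-3},\qquad \theta=L^{-2}.$$
Then $Ke^{-c}\ge\ell^{50}\ge L^5/2$.

We use continuous time. Each pair formed by a violated clause and one of its variables *rings* at rate one, and each ring is a proposal. The sequence of rings is a run of the algorithm.

### The exploration

A clause is *young* until it has been violated for a total time $\tau$, and *old* from then on. Every variable starts *fresh*, and a fresh variable that flips becomes *settled*. A fresh or settled variable $x$ becomes permanently *wild* in any of three cases:

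- (i) $x$ is settled and receives a ring, in which case it becomes wild before acceptance is decided;
- (ii) $\deg(x)$, defined below, reaches $L$;
- (iii) a clause containing $x$ becomes old.

A change of type of $x$ is an *event with pivot* $x$. At each event we reveal the multiplicities of all slots that now have no true literal on a non-wild variable. Simultaneous changes, including clauses becoming old, are processed one at a time and take no time.

Before anything else, the initially violated clauses are revealed in $N$ *initial events*. Each such clause selects one of its variables uniformly, and the initial event with pivot $x$ reveals the clauses that selected $x$. Thus each variable is the pivot of at most three events.

Each event also creates a family of $K$-sets, called *candidates*, which includes the variable sets of the newly revealed clauses. Additional candidates are drawn using only observed data and independent randomness, as specified after Lemma 2. We let $\deg(x)$ be the number of candidates created so far that contain $x$.

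The *history* records the initial assignment, the revealed multiplicities, the candidates, and all rings with their outcomes, **except rejected rings at fresh variables**.

Every violated clause has been revealed, and so has every clause critical for a wild variable. By (ii) and (iii),
$$\int_0^t a_x\,ds\le L\tau=\theta\quad\text{as long as $x$ is not wild.} \tag{4}$$

**Lemma 2.** *(a) If $x$ is fresh, then $\mathbb P(b_x=j\mid\text{history})$ lies between $e^{-\theta}\pi_c(j)$ and $e^{\theta}\pi_c(j)$.*

*(b) Condition on the history and on the occurrence of an event with pivot $x$. The variable sets of the clauses that it reveals are stochastically dominated by a Poisson process on the $K$-sets $A\ni x$, with intensity*
$$\nu(A)=2g\lambda\,2^{\#\{\text{wild variables in }A\setminus\{x\}\}}.$$
*Here $g=1/K$ for initial events and $g=1$ otherwise.*

*Proof.* For initial events (b) is immediate. At later times, consider the likelihood of the history given the formula. It is the product of the rates of the observed rings and the exponential of minus their integrated total rate, times factors that depend only on observed data. The rate of each ring that was observed depends only on multiplicities revealed by the time it has been processed. Hence the conditional law of the unrevealed multiplicities has density proportional to
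$$\prod_yF_y,\qquad F_y=\exp\Big(-\int_0^t\mathbf 1\{y\text{ fresh}\}\,a_y\,\varphi(b_y-a_y)\,ds\Big),$$
with respect to their product Poisson law. By Eq. (4), $e^{-\theta}\le F_y\le1$.

Let $\Gamma_y$ be the set of slots that have been critical for $y$ while $y$ was fresh. Among unrevealed slots, $F_y$ depends only on those in $\Gamma_y$. The sets $\Gamma_y$ are disjoint. Indeed, if a slot is critical for a fresh $y$, its literal on $y$ was true at all earlier times, so the slot was never critical for another variable.

The conditional law is therefore a product over these sets, and each factor has density in $[e^{-\theta},e^\theta]$. The slots now critical for a fresh $x$ are unrevealed and lie in $\Gamma_x$. This proves (a).

If the event is the flip of a fresh $x$, the density acquires the factor $\varphi(b_x-a_x)$, which is nonincreasing in every unrevealed multiplicity. Other events add no such factor. So adding one clause multiplies the density by at most $e^\theta\le2$. Conditionally on all the others, each multiplicity is then dominated in likelihood ratio by a Poisson variable of mean $2\lambda$. Coupling the slots one at a time gives domination by independent variables of this kind.

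A newly revealed slot contains $x$, and its signs are determined on $x$ and on all its non-wild variables. Counting the remaining signs proves (b). ∎

We use this coupling to draw the additional candidates. The candidates of an event then form, conditionally, exactly a Poisson process of intensity $\nu$.

We *stop* the exploration as soon as one of the following conditions fails:

- (S1) at most $N\ell^4/K$ variables are not fresh;
- (S2) at most $N/K$ variables are wild;
- (S3) $\sum_ye^{\deg(y)}\le3Ne^{\ell^6}$.

All statements below refer to the stopped exploration.

By Maclaurin's inequality, the mean of a product of nonnegative weights over a uniform $j$-set is at most the $j$-th power of the mean weight. Together with (S2), this gives two estimates for any set $R\ni x$ of at most $K$ variables. The first is
$$\nu\{A\supseteq R\}\le6cg\,(2K/N)^{|R|-1}. \tag{5}$$
For the second, let $\psi\ge1$ be a function on the variables with mean at most $1+h/K$, where $h\le2\ell^4$. If $A$ has law $\nu(\,\cdot\mid A\supseteq R)$, then
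$$\mathbb E\prod_{y\in A\setminus R}\psi(y)\le e^{2h+2}. \tag{6}$$
Indeed, the density of $A\setminus R$ relative to the uniform law is at most $2^{\#\text{wild}}$, and $2^{\mathbf 1\{\text{wild}\}}\psi$ has mean at most $1+(2h+1)/K$.

### Degrees

We will twice use the following fact. If $0\le v_i\le v_{\max}$, then
$$\sum_{i_1,\dots,i_r\text{ distinct}}v_{i_1}\cdots v_{i_r}\le\Lambda^r\quad\Longrightarrow\quad\sum_iv_i\le\Lambda+rv_{\max}. \tag{7}$$
It holds because the sum on the left is at least $(\sum_iv_i-rv_{\max})_+^r$.

At an event with pivot $x$, charge each variable $y$ the amount $200cg(\mathbf 1\{y=x\}+K/N)$. There are at most $2N\ell^4/K$ non-initial events, so the total charge of $y$ is at most $\ell^6$. Put
$$U_y=\exp\big(\deg(y)+\ell^6-\text{charge of $y$ so far}\big)\ \ge\ e^{\deg(y)}.$$

**Lemma 3.** *For every set $S$ of at most $\ln^4N$ variables, $\prod_{y\in S}U_y^4$ and $\prod_{y\in S}U_y$ are supermartingales. With probability $1-O(1/N)$, (S3) never fails.*

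*Proof.* At an event, the conditional mean of $\exp(4\sum_{y\in S}\Delta\deg(y))$ equals $\exp\int(e^{4|A\cap S|}-1)\,d\nu$. By Eq. (5), the integral is at most $700cg$ if $x\in S$. It is at most $700cgK|S|/N$ if $x\notin S$, since sets meeting $S$ twice contribute only $O(|S|^2/N^2)$. In both cases it is at most four times the total charge of $S$. This proves the claim for fourth powers, and Jensen's inequality gives it for first powers.

The maximal inequality for $U_y^4$ shows that, with probability $1-O(1/N)$, all $U_y$ stay below $\sqrt N$. Let $r=\lceil\ln N\rceil$. The sum of $U_{y_1}\cdots U_{y_r}$ over distinct $y_1,\dots,y_r$ is a supermartingale. It stays below $(eNe^{\ell^6})^r$ with probability at least $1-1/N$. Now apply Eq. (7). ∎

## Appendix B. Traps are small

A *trap* is a connected component of the old clauses, two clauses being adjacent when they share a variable. If a trap has $m$ clauses and the degrees of its variables sum to $d$, we set
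$$w=(2K)^mK^{d/(K-2)},\qquad W=wd.$$
The weight $w$ will bound the cost of escaping from the trap.

Call a set of $m$ clauses *sparse* if it spans at least $(K-2)m$ variables. With $v=(K-2)m$, the expected number of non-sparse sets of size $m$ is at most
$$\binom Nv\frac{\big(\alpha N(v/N)^K\big)^m}{m!}\le(C_Km/N)^m.$$
So with probability $1-O(1/N)$, every set of at most $\ln^3N$ clauses is sparse.

**Lemma 4.** *With probability $1-O(1/N)$, at all times every trap has at most $\ln N$ clauses and satisfies $W\le N^{1/10}$, and the sum of $W$ over all traps is at most $NK^{-4}$.*

*Proof.* Let $1\le r\le\lceil\ln N\rceil$. Consider the ordered $r$-tuples of sets of clauses with three properties: each set has at most $K\ln N+1$ clauses, their union is sparse, and at some moment they are $r$ distinct traps. Let $\Sigma_r$ be the sum, over these tuples, of the largest value of $\prod W^{20}$ at such a moment. We will prove
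$$\mathbb E\,\Sigma_r\le(NK^{-5})^r. \tag{8}$$

This implies the lemma. With probability $1-O(1/N)$ we have $\Sigma_1\le N^2$. While all traps have at most $\ln N$ clauses, a new old clause creates a trap with at most $K\ln N+1$ clauses. That trap has $(2K)^m\le W\le N^{1/10}$, so it too has at most $\ln N$ clauses. The first two claims follow by induction. The third follows from Markov's inequality for $r=\lceil\ln N\rceil$ and Eq. (7).

*Step 1: patterns.* Fix the sizes of the $r$ sets, with total $m\le\ln^3N$. A *pattern* consists of:

- $r$ rooted plane trees of these sizes;
- for each vertex $k$, a pivot $x_k$ and one of its three possible events;
- for each non-root vertex $k$, a variable $y_k$.

Let $R_k$ consist of $x_k$, of $y_k$ when it is defined, and of the variables $y_j$ of the children $j$ of $k$. We only keep patterns with all $|R_k|\le K$. A tuple of distinct candidates *fits* the pattern if the $k$-th one is created at the specified event and contains $R_k$. By choosing spanning trees, every tuple counted in $\Sigma_r$ fits some pattern.

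We claim that
$$\sum_{\text{patterns}}\ \prod_k6c\,(2K/N)^{|R_k|-1}\le N^r(4\cdot3\cdot6c\cdot9K^2)^m\le N^rK^{3m}. \tag{9}$$
There are at most $4^m$ shapes and $3^m$ choices of events, and each root pivot has $N$ choices. For each other vertex, we add $y_k$ to the set of its parent and then add $x_k$ to $\{y_k\}$. Each addition either repeats one of at most $K$ elements, or has at most $N$ choices and gains a factor $2K/N$. It therefore contributes at most $3K$, which proves the claim.

*Step 2: planting a pattern.* Fix a pattern. At each of its events, bias the law by the number of ways to choose the required candidates, divided by its conditional mean. Then make one such choice uniformly, and call the chosen candidates *targets*. Denote the resulting law by $\mathbb P^*$.

By the Mecke formula for Poisson processes, the conditional mean is the product of the numbers $\nu\{A\supseteq R_k\}$ over the vertices assigned to the event. Moreover, under $\mathbb P^*$ the candidates of the event consist of independent targets with laws $\nu(\,\cdot\mid A\supseteq R_k)$, together with an independent Poisson process of intensity $\nu$. The bias depends only on the history and changes only when candidates are drawn. So Lemma 2(a) and the ring rates are unchanged.

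By Eq. (5), the contribution of the pattern to $\mathbb E\Sigma_r$ is at most its term in Eq. (9) times
$$\mathbb E^*\Big[\max\prod W^{20};\ \mathcal A\Big].$$
Here $\mathcal A$ is the event that all targets are created, are actual clauses, have a sparse union, and at some moment form $r$ distinct traps. It suffices to bound this expectation by $K^{-9m}$. Summing $N^rK^{-6m}$ over the sizes then gives Eq. (8).

*Step 3: four exponential moments.* Let $\deg^\circ$ and $U^\circ$ be defined without counting targets, and put
$$X=\sum_{y\text{ in some target}}(\deg^\circ(y)-\ell^7)_+ .$$
Consider the product of $1+e^{-\ell^7}U_y^\circ$ over the variables that lie in some $R_k$ or in a target created so far. It starts below $e^m$ and dominates $e^X$. Expanding it and using the computation of Lemma 3 shows that adding the non-target candidates of an event does not increase its mean. At each event we add the targets first. By (S3) and Eq. (6) with $h=1$, each target multiplies the mean by at most $e^4$. Hence
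$$\mathbb E^*e^X\le e^{5m}.$$

A variable of target $k$ outside $R_k$ is *owned* by $k$ if, when the target is created, it is fresh and lies in no earlier target. No variable has two owners. Let $I_k$ count the variables of target $k$ outside $R_k$ that it does not own, and let $I=\sum_kI_k$. By (S1) and Eq. (6) with $h=2\ell^4$,
$$\mathbb E^*e^I\le e^{5\ell^4m}.$$

For each target, the first $2L$ owned variables to become settled are *watched*. Let $J_k$ count the watched variables of target $k$ that receive a ring while settled, and let $J=\sum_kJ_k$.

For a counting process $Y$ with compensator $\Lambda$, the process $\exp(sY-(e^s-1)\Lambda)$ is a supermartingale for every real $s$. By Eq. (4), the compensator of $J$ is at most $2Lm\theta\le m/2$. Taking $s=1$ gives
$$\mathbb E^*e^J\le e^m.$$

Let $H_k$ be the total time during which target $k$ is a violated clause, owns at least $K/2$ fresh variables, and has fewer than $2L$ watched variables. Let $H=\sum_kH_k$. By Lemma 2(a), during this time the target gains watched variables at rate at least $(K/2)e^{-c-\theta}\ge L^5/5$. There are at most $2Lm$ watched variables in all. Taking $s=-1$ gives $\mathbb E^*e^{L^5H/10}\le e^{2Lm}$, and Jensen's inequality gives
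$$\mathbb E^*e^{L^4H/20}\le e^m.$$

Let $\Xi$ be the final value of $X+I+J+L^4H/20$. By Hölder's inequality,
$$\mathbb E^*e^{\Xi/4}\le e^{2\ell^4m}. \tag{10}$$

*Step 4: on $\mathcal A$ we have $\Xi\ge Lm/40$.* Call a variable *shared* if it lies in at least two targets. By sparsity, shared variables have at most $4m$ occurrences in targets. So at least $m/2$ targets contain at most $8$ shared variables. Let $k$ be one of them; then $|R_k|\le9$. We claim that at least one of the following holds:

- an unshared variable of the target reaches degree $L$;
- $I_k\ge L$;
- $J_k\ge L$;
- $H_k\ge\tau$.

Suppose that the first three fail, and consider the run until the target becomes old. The targets eventually form entire traps, so an unshared variable lies in no clause that became old earlier. It can therefore have become wild only through case (i).

The literal of an owned variable is false when the target is created, and becomes true when that variable is settled. The target is violated when it becomes old, so by then every watched variable has flipped again and is wild. Hence there are at most $J_k+8<2L$ watched variables.

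It follows that every owned variable that is no longer fresh is watched or shared. At least $K-9-L-2L-8\ge K/2$ owned variables thus remain fresh. All the time the target has spent violated counts towards $H_k$, which proves the claim.

Each alternative contributes at least $L/20$ to $\Xi$, and the contributions of different targets add. This proves Step 4.

*Step 5: conclusion.* A trap with $m'$ clauses has $\ln W\le3m'\ell+3d\ell/K$. The values of $d$ for the $r$ traps sum to at most $Km(\ell^7+1)+X$. On $\mathcal A$, therefore,
$$\prod W^{20}\le\exp\Big(\ell^9m+\frac X8\Big)\le\exp\Big(\ell^9m-\frac{Lm}{320}+\frac\Xi4\Big).$$
By Eq. (10) and $L\ge\ell^{10}$, the expectation of the right-hand side is at most $K^{-9m}$. ∎

## Appendix C. Proof of Theorem 2

### The exploration never stops

Each estimate in this subsection holds with probability $1-O(1/N)$. Lemma 3 deals with (S3).

We next count the wild variables. By Eq. (4), (S1) and Chebyshev's inequality, case (i) produces at most $2\theta\ell^4N/K$ of them. By (S3), the variables of degree at least $L$ have total degree at most $NK^{-3}$. By Lemma 4, at most $NK^{-4}$ variables lie in old clauses. So at most $3\theta\ell^4N/K$ variables are wild, and (S2) does not fail. Moreover,
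$$\sum_{y\text{ wild}}\deg(y)\le3L\theta\ell^4N/K+NK^{-3}\le N/K. \tag{11}$$

Let $(a_i,b_i)$, for $i\le n$, be the values of $(a_x,b_x)$ at the successive flips of fresh variables processed before stopping. Then $\sum_ia_i$ counts the periods of violation of clauses that are ended by these flips. Such a period begins at time zero, at the flip of a fresh variable, or at the flip of a wild variable.

In the last case the clause is revealed and eventually contains $j\ge1$ wild variables. At most $j+1\le2j$ of its periods are ended by fresh variables, because each of these variables except the last must flip back and so become wild. Using Eq. (11) and $E_0\le(c+1)N/K$, we get
$$\sum_{i\le n}(a_i-b_i)\le E_0+2\sum_{y\text{ wild}}\deg(y)\le(c+3)N/K.$$

By Lemma 2(a), given the history and the occurrence of the flip, the law of $b_i$ has density at most $e^{2\theta}$ relative to the law in Lemma 1. The conditional mean of $a_i-b_i$ is therefore at least
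$$\frac{\varepsilon}{2+c}-3\theta c\ge\frac{\varepsilon}{2\ell},$$
and its conditional variance is at most $2(c^2+c)$. Doob's inequality gives $n\varepsilon/(2\ell)\le(c+4)N/K$, so $n\le\ell^3N/K$. Together with the bound on wild variables, this shows that (S1) does not fail.

### Rings of young clauses

The compensator of the number of these rings, rejected ones included, is at most $\tau\sum_y\deg(y)$. By (S3) and Jensen's inequality, this is at most $\tau N(\ell^6+2)\le N/4$. So there are fewer than $N/2$ such rings, with probability $1-O(1/N)$.

### Rings of old clauses

All subsets of a trap are sparse. By Hall's theorem, its clauses can be given disjoint sets of $K-2$ of their own variables. In each set, choose a variable of least degree as the *representative* of the clause. The degrees of the representatives sum to at most $d/(K-2)$.

Call a representative *wrong* if its literal in its own clause is false. For each trap define
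$$P=\prod_{x\text{ wrong}}\frac{K^{-\deg(x)}}{2K}\in[1/w,1],\qquad \Psi=w(1-P)\in[0,w].$$
We choose new representatives only when the trap or one of its degrees changes.

Suppose a clause of the trap rings. Its representative $x$ is wrong, and is proposed with probability $1/K$. Since $x$ is wild, $b_x\le\deg(x)$, so the flip is accepted with probability at least $K^{-\deg(x)}$. The conditional mean of the new value of $P$ is therefore at least $2P$, and $\Psi$ decreases in mean by at least $wP\ge1$. This ring triggers no event and does not affect other traps.

The sum of $\Psi$ over the traps starts at zero. It can change in only two other ways, each of which adds at most $w$ for the trap concerned.

1. A trap is formed or grows, or one of its degrees increases. Inside a final trap this happens at most $m+d\le2d$ times.
2. A young clause rings at a variable of a trap. Inside a final trap, the integrated rate of these rings is at most $\tau d$.

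The weight $w$ increases with time and under merging. Hence the number of rings of old clauses is at most $3\sum W$ plus a martingale.

Stop the martingale at the $N$-th such ring, or when sparsity of traps or a bound of Lemma 4 fails. Its jumps are at most $N^{1/10}$ and its variance is $O(N^{6/5})$. Since $3\sum W\le3NK^{-4}$, Doob's inequality shows that old clauses ring fewer than $N/2$ times with probability $1-O(N^{-4/5})$.

Rings continue as long as any clause is violated. We conclude that $T\le N$. This proves Theorem 2 and Theorem 1(a). ∎

## Appendix D. Proof of Theorem 1(b)

We return to discrete steps and use a simpler exploration. A run *queries* its initial assignment and, at each step, the assignment obtained by flipping the proposed variable. A query reveals the multiplicities of all slots that it violates.

If a run has not yet proposed $x$, all its earlier queries give $x$ its present value. None of them has then revealed a slot critical for $x$.

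Fix $c>c_\varphi$ and set
$$n=\lfloor NK^{-1/2}\rfloor,\quad z=NK^{-1.4},\quad\rho=e^{-c}/4,\quad D=\rho n/2,\quad\beta=10/\ell,\quad r=K^2.$$
Write $\sigma_t$ for the assignment after $t$ steps. Time $t$ is *good* if $E_t\ge z$ and, when $t\ge n$, at least $\rho n$ of the last $n$ proposals were accepted. A run is *bad* if its first time that is not good is exactly $2n$.

**Proposition 5.** *With probability $1-e^{-\Omega(N)}$ over the formula, for every starting assignment the probability of a bad run is less than $e^{-N/K^2}$.*

We prove this in five steps.

### Expansion

Call a set of clauses *spread* if no set of at most $\gamma N$ variables contains more than a fraction $\beta$ of its variable occurrences, where $\gamma=2K^{-0.45}$. The expected number of sets of $m\ge z$ clauses that are not spread is at most
$$\binom N{\lfloor\gamma N\rfloor}\Big(\frac{e\alpha N}m\Big)^m2^{Km}\gamma^{\beta Km}\le e^{Km}e^{Km}2^{Km}e^{-4Km}\le e^{-Km}.$$
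So with probability $1-e^{-\Omega(N)}$, every set of at least $z$ clauses is spread. We then call the formula *expanding*.

### Repulsion

Fix an expanding formula, a starting point and an assignment $\omega$. We claim that
$$\mathbb P\big(\text{the run is bad and }\operatorname{dist}(\sigma_t,\omega)<D\text{ for some }n\le t<2n\big)\le ne^{-\rho^2n/32}. \tag{12}$$

Suppose the event occurs at time $t$. During the preceding $n$ steps, the energy is at least $z$ and the distance to $\omega$ is at most $2n\le\gamma N$. At least $\rho n$ flips occur, and the final distance is below $\rho n/2$. So more than $\rho n/4$ proposals are made at variables that currently disagree with $\omega$.

At any time with this energy and distance, expansion bounds the probability of such a proposal by $\beta\le\rho/8$. Azuma's inequality and a union bound over $t$ give Eq. (12).

### What distant queries reveal

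Let the formula be random again. Fix a starting point and perform $r$ runs of $2n$ steps from it, one after another. For an assignment $\omega$, call a query *far* if its distance from $\omega$ is at least $D$.

Split the queries into at most $K^3$ segments, each made of at most $N/K$ consecutive queries of one run. The queries of a segment agree outside a set of at most $N/K$ variables. If one of them is far, they all disagree with $\omega$ on a common set of at least $D-N/K$ variables.

Consider a slot that is critical for $x$ under $\omega$ and is violated by a query of this segment. Apart from $x$, its variables avoid that common set. Hence, for every $x$, far queries violate at most a fraction
$$\iota=K^3e^{-\rho\sqrt K/3} \tag{13}$$
of the slots critical for $x$ under $\omega$.

Let $Y(\omega)$ count the clauses critical under $\omega$ that are first revealed by a far query. It is a sum of conditionally Poisson variables whose means add up to at most $\iota cN$. With $s=\rho\sqrt K/4$ we get $\mathbb Ee^{sY(\omega)}\le\exp(e^s\iota cN)\le e^N$. Therefore
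$$\mathbb P\Big(\max_\omega Y(\omega)>NK^{-0.45}\Big)\le2^Ne^{N-\rho NK^{0.05}/4}\le8^{-N}. \tag{14}$$

### A population of violated clauses survives

Call a time $t$ of one of the runs *controlled* if three conditions hold:

- the violated clauses number at least $z$ and form a spread set;
- $\sigma_t$ is at distance at least $D$ from every query of the earlier runs;
- at most $NK^{-0.45}$ clauses revealed by earlier runs are critical under $\sigma_t$.

These conditions depend only on what has been revealed. We show that there is $\kappa=\kappa(\varphi,c)>0$ such that, conditionally on the earlier runs,
$$\mathbb P\big(\text{all times in }[n,2n)\text{ are controlled and time $2n$ is not good}\big)\le e^{-\kappa z/2}. \tag{15}$$

Since $G(c)>1$, Eq. (2) lets us fix an integer $B\ge3$ and $\delta>0$ with
$$\sum_b\pi_c(b)\,\varphi(b-1)\big(\min\{b,B\}-1\big)\ge2\delta. \tag{16}$$

From time $n$ on we *tag* some violated clauses, and we remove a tag as soon as its clause is satisfied. Let $Z_t\le E_t$ be the number of tags. When $Z_t<2z$ and $x$ flips, we examine up to $B$ of the newly revealed clauses, in random order. An examined clause is tagged if its variables other than $x$ pass three tests:

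- at most $K^{0.65}$ of them lie in a tagged clause;
- at most $K^{0.3}$ of them lie in two or more tagged clauses;
- none of them lies in three or more.

No variable then lies in more than $B$ tagged clauses. So $|Z_{t+1}-Z_t|\le B$ and $Z_t\le3z$.

At most $3NK^{-0.4}$ variables lie in a tagged clause. Charging a variable to the last tagged clause containing it shows that at most $3z(K^{0.65}+1)\le4NK^{-0.75}$ lie in two or more. Likewise, at most $4NK^{-1.1}$ lie in three or more. By Markov's inequality, a uniform $K$-set containing $x$ fails the tests with probability at most $12K^{-0.05}$.

At a controlled time, call $x$ *clean* if this run has not proposed it, no clause revealed by earlier runs is critical for it, and it lies in at most one tagged clause. At most
$$2n+NK^{-0.45}+4NK^{-0.75}\le\gamma N$$
variables are not clean. So the proposed variable is clean with probability at least $1-\beta$.

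For a clean $x$, Eq. (13) shows that $b_x$ is conditionally Poisson with mean in $[(1-\iota)c,c]$. Given their number, its critical clauses are independent and uniform on a set containing at least a fraction $1-\iota$ of the critical slots.

If the flip is accepted, $Z$ changes by at least $\min\{b_x,B\}-1$, minus the number of examined clauses that fail the tests. The acceptance probability is $1$ when $b_x=0$, and is always at least $\varphi(b_x-1)$. By Eq. (16), the mean increment of $Z$ at a controlled time with $Z_t<2z$ is thus at least $2\delta-o_K(1)\ge\delta$.

Since the increments are bounded, there are $\kappa,\kappa'>0$, depending only on $B$ and $\delta$, such that $\mathbb Ee^{-\kappa\Delta Z}\le e^{-\kappa'}$ at these times. Let $V_t$ be the expectation of $e^{-\kappa Z_t}$ on the event that all times in $[n,t)$ are controlled. Then
$$V_{t+1}\le e^{-\kappa'}V_t+e^{\kappa B-2\kappa z}. \tag{17}$$
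As $\kappa'n\ge2\kappa z$, we get $V_{2n}=O(e^{-2\kappa z})$. So $Z_{2n}<z$ contributes $O(e^{-\kappa z})$ to Eq. (15).

At a controlled time, a proposal is accepted with probability at least $(1-\beta)e^{-c}\ge2\rho$. By Azuma's inequality, too few acceptances contribute at most $e^{-2\rho^2n}$. This proves Eq. (15).

### The union bound

Fix the starting point. Let $\mathcal E$ be the event that the formula is expanding, all $r$ runs are bad, and during $[n,2n)$ each run stays at distance at least $D$ from all queries of the earlier runs.

On $\mathcal E$, and outside the event in Eq. (14), all these times are controlled. Applying Eq. (15) to the runs in turn gives
$$\mathbb P(\mathcal E)\le8^{-N}+e^{-r\kappa z/2}\le2\cdot8^{-N},$$
because $rz=NK^{0.6}$.

Now take an expanding formula for which a run from this point is bad with probability at least $e^{-N/K^2}$. Applying Eq. (12) to each earlier query gives
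$$\mathbb P(\mathcal E\mid\text{formula})\ge\Big(e^{-N/K^2}-r(2n+1)\,ne^{-\rho^2n/32}\Big)^r\ge2^{-r}e^{-N}.$$
Such formulas therefore have probability at most $2^{r+1}(e/8)^N$. Summing over the $2^N$ starting points proves Proposition 5. ∎

### End of the proof

Consider the actual run from a uniform assignment. Its initially violated clauses have independent uniform variable sets, and their number is Poisson with mean $cN/K=cK^{0.4}z$. Examine them in turn, applying the three tests to all their variables. With probability $1-e^{-\Omega(N)}$, we can tag $\lceil2z\rceil$ of them.

There are no earlier runs, so on an expanding formula every good time is controlled. Eq. (17) now applies from time zero, with $V_0\le e^{-2\kappa z}$. Together with the bound on acceptances, it shows that all times up to $2n$ are good with probability $1-e^{-\Omega(N)}$.

If the first time that is not good is $t>2n$, then the run restarted at time $t-2n$ is bad. By Proposition 5 and the Markov property, this happens for some $t\le e^{N/(2K^2)}$ with probability at most $e^{-N/(2K^2)}+e^{-\Omega(N)}$. The energy is positive at every good time, so Theorem 1(b) follows. ∎

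## Appendix E. Proof of Theorem 3

We use the queries of Appendix D for a single run. Here $\deg(x)$ is the number of revealed clauses containing $x$, and constants $C$ do not depend on $K$ or $N$. Put
$$u_t=KE_t/N,\qquad Q_t=\frac1N\sum_x(1+\deg(x))^3,\qquad u_*=\tfrac12\min_{[0,S]}u.$$
We consider times $t\le SN/K$ and stop if $u_t<u_*$.

**Degrees.** The variable $x$ is proposed with probability $a_x/(u_tN)\le\deg(x)/(u_*N)$. The increase of its degree is then dominated by a Poisson variable of mean $c$. The increase of any other degree is dominated by one of mean $cK/N$. Hence the conditional mean of $Q_{t+1}$ is at most $(1+CK/N)Q_t$. Also $\mathbb EQ_0\le C$.

By the maximal inequality, $Q_t$ exceeds a constant $R$ with probability at most $C/R$. Fix $R\ge\max_{[0,S]}u$, and stop also if $Q_t>R$. Until then $u_t\le R$.

**The distribution of $a_x$.** Fix an assignment and condition on its energy $E\le RN/K$. Its violated clauses have independent uniform variable sets. The number of variables with $a_x=j$ has mean $N\pi_{KE/N}(j)+o(N)$.

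Expose the at most $RN$ variable occurrences one at a time. A change in one exposed value can be compensated by a transposition within its clause, so the martingale differences are bounded by $4$. By Azuma's inequality, a deviation of $NK^{-1/4}$ from $N\pi_{KE/N}(j)$ has probability at most $2\exp(-NK^{-1/2}/(200R))$.

At most $\exp(CN\ell/K)$ assignments lie within distance $SN/K$ of the initial one. For large $K$, a union bound over these assignments and over $j$ shows that, with high probability, no such deviation occurs before we stop.

**The drift.** Let $h(a)=\sum_b\pi_c(b)(b-a)\varphi(b-a)$, so that $|h(a)|\le a+c$. If $x$ has not been proposed before, $b_x$ has conditional law $\pi_c$, and proposing $x$ changes the energy by $h(a_x)$ in mean.

For any other $x$, the mean change is at most $\deg(x)+c$ in absolute value. There are at most $SN/K$ such variables. By Hölder's inequality and $Q_t\le R$, they contribute $O_R(K^{-1/3})$ to the drift. Thus
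$$\mathbb E[E_{t+1}-E_t\mid\text{past}]=\frac1{u_tN}\sum_xa_xh(a_x)+O_R(K^{-1/3}).$$

The terms with $a_x>A$ contribute $O_R(1/A)$. For the other terms, replacing the empirical frequencies by $\pi_{u_t}$ costs $O_R(A^3K^{-1/4})$. Take $A=K^{1/16}$ and use the identity $\sum_a\pi_u(a)\,a\,h(a)=uf(u)$. The drift is then $f(u_t)+O_R(K^{-1/16})$.

The increments of $E_t$ have conditional second moment $O_R(1)$. So the martingale part of $u_t$ has variance $O_R(K/N)$, and it vanishes uniformly in probability as $N\to\infty$. Moreover $u_0\to c$, and $f$ is Lipschitz on $[0,R]$.

By Gronwall's inequality, with high probability $|u_t-u(Kt/N)|=O_R(K^{-1/16})$ up to the stopping time. For large $K$ this rules out stopping through $u_t<u_*$. The limit superior of the probability in Theorem 3 is therefore at most $C/R$, and we let $R\to\infty$. ∎
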